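\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{General Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\HH}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\we}{\mathrm{we}}
\newcommand{\Ocl}{\Omega_{\mathrm{cl}}}

\title{A MacWilliams Identity for Atomic Codewords\\ Counted by Segment Weights}
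\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
The classical weight enumerator of a convolutional code does not determine that of the dual code, while the adjacency matrix, which is indexed by encoder states, obeys a MacWilliams identity.
We prove a MacWilliams identity for a single commutative power series that is strictly coarser than the adjacency matrix.
Codewords are cut into segments of prescribed lengths, and those that do not decompose at a cut are counted by the unordered lengths and weights of their segments.
If one of the prescribed lengths is at least the memory of the code, an explicit formula turns this series into the series of the dual code.
When all segments have the same length, this condition is sharp for every finite field and all Forney indices.
For codes of memory one and degree~$\delta$ over~$\F_q$ we also show that, in the worst case, $q^{\Theta(\delta)}$ power sums of the coefficient weights are necessary and sufficient to determine the classical enumerator of the dual.

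%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{S-Intro}

For a block code, the MacWilliams identity converts a count of codewords into the same count for the dual code.
For a convolutional code the natural count is Viterbi's enumerator~\cite{Vi71}, which lists the atomic codewords by length and weight.
Shearer and McEliece~\cite{SM77} showed that it does not determine the enumerator of the dual.
Later work therefore turned to state transitions.
Abdel-Ghaffar~\cite{Ab92} treated codes of degree one.
Gluesing-Luerssen and Schneider proved a MacWilliams identity for the adjacency matrix when the code or its dual has memory at most one \cite[Thms.~5.8, 5.10]{GS08}, and afterwards for all codes~\cite{GS09}.
Forney~\cite{Fo11} extended it to group codes on graphs, and Lai, Hsieh and Lu~\cite{LHL16} to input-parity weights and quantum codes.
Scalar identities are known for terminated codes \cite{BHJK12,Fo10,Fo11}.
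They pair truncated codes with truncated codes, tail-biting codes with tail-biting codes, and subcodes with projections.
None of these results passes from a count of the atomic codewords of a code to the same count for its dual.

In this paper we prove such an identity.
We cut codewords into segments whose lengths lie in a finite set~$S$.
A segmented codeword is called atomic if it does not decompose at a cut, and we record the lengths and weights of its segments, but not their order.
This gives a power series~$\Omega$ in commuting variables.
Suppose that some $\ell\in S$ is at least the memory of the code.
Theorem~\ref{T-main} then states that the series~$\widehat\Omega$ of the dual is given by
\[
  \frac1{1-\widehat\Omega}
  =q^{-k\ell}\,\HH\Big(\frac{\partial\Omega}{1-\Omega}+\frac{\partial^2\Omega}{2\,\partial\Omega}\Big),
\]
where~$k$ is the dimension, $\partial$ is a directional derivative, and~$\HH$ is a linear substitution by Krawtchouk numbers.
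For memory one we may take $S=\{1\}$.
In that case the only change to Viterbi's enumerator is that the weight of a codeword is replaced by the multiset of the weights of its coefficients.
For arbitrary memory, $S=\{1,\ell\}$ gives a refinement of Viterbi's enumerator.
If~$\ell$ also bounds the memory of the dual, the identity takes the linear form $\widehat P=\HH(P)$ for a single polynomial~$P$ equivalent to~$\Omega$.

The gain over \cite{GS08,GS09} is that duality holds for a strictly coarser invariant, defined without states.
It is not a generalization of the matrix identity, since the adjacency matrix cannot in general be recovered from~$\Omega$.

We also show that the identity is sharp in two respects.
First, for $S=\{\ell\}$ the series~$\Omega$ determines~$\widehat\Omega$ for all codes with given Forney indices if and only if no index exceeds~$\ell$ (Corollary~\ref{C-iff}).
Second, for memory one the multiset of weights cannot be replaced by a fixed number of additive statistics with polynomially bounded nonnegative integer values (Theorem~\ref{T-stat}).
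The example in~\cite{SM77} concerns the case where the total weight is the only statistic.

The paper is organized as follows.
Sections~\ref{S-Prelim} and~\ref{S-Enum} introduce the enumerator, and Section~\ref{S-Duality} contains the identity.
Its proof combines the known duality between subcodes and projections with the observation that the enumerator of the projections can be recovered from~$\Omega$ by differentiating twice.
The shift of all weight variables behind this step is familiar from the Goulden--Jackson cluster method~\cite{GJ79} and from one-dependent processes~\cite{PY21}.
Sections~\ref{S-Short} and~\ref{S-Unit} contain the two sharpness results.

We finish by fixing terminology, following~\cite{GS08}.
Let $\F=\F_q$ and $0<k<n$.
An $(n,k,\delta)$ {\em code\/} is a module $\cC=\{uG\mid u\in\F[z]^k\}$, where $G\in\F[z]^{k\times n}$ is {\em basic}, that is, has a polynomial right inverse, and~$\delta$ is the largest degree of a $k$-minor of~$G$.
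The encoder~$G$ can be chosen {\em minimal}, which means that its row degrees add up to~$\delta$.
These row degrees are the {\em Forney indices\/} of~$\cC$, and the largest one is its {\em memory}.
We write~$\beta$ for the standard bilinear form on vectors of any length.
The dual code $\widehat\cC=\{w\in\F[z]^n\mid\beta(w,v)=0\text{ for all }v\in\cC\}$ is an $(n,n-k,\delta)$ code whose dual is~$\cC$, see~\cite{Fo75}.
Objects belonging to~$\widehat\cC$ carry a hat.
Finally, $\wt$ is the Hamming weight, $\cC_N:=\{v\in\cC\mid\deg v<N\}$, and $\we(\cC_N):=\sum_{v\in\cC_N}W^{\wt(v)}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{S-Prelim}

Although the enumerator will be defined by codewords alone, the proofs use the shift register of an encoder.

\begin{ass}\label{A-data}
Let~$\cC$ be an $(n,k,\delta)$ code with minimal encoder~$G$, Forney indices $\delta_1\geq\dots\geq\delta_k$, and memory $\mu=\delta_1$.
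\end{ass}

For a sequence of inputs $u_t=(u^{(1)}_t,\dots,u^{(k)}_t)\in\F^k$, the {\em state\/} and the {\em branch\/} at time~$t$ are
\[
  X_t=\big(u^{(i)}_{t-\nu}\big)_{1\le i\le k,\ 1\le\nu\le\delta_i}\in\F^\delta,\qquad
  b_t=(X_t,u_t)\in\F^{\delta+k}.
\]
For a message $u=\sum_t u_tz^t$, the coefficients of $v=uG$ satisfy
\begin{equation}\label{e-ccf}
  X_{t+1}=X_tA+u_tB,\qquad v_t=X_tC+u_tD,
\end{equation}
where $(A,B,C,D)$ is the controller canonical form of~$G$.
A {\em path\/} of length~$N$ is any tuple $(X_0,u_0,\dots,u_{N-1})\in\F^{\delta+kN}$.
Its final state~$X_N$ and its {\em output\/} $(v_0,\dots,v_{N-1})$ are defined by~\eqref{e-ccf}.

\begin{lemma}\label{L-paths}\
\begin{enumerate}
\item[(a)] Taking outputs is a bijection from the paths of length~$N$ with $X_0=X_N=0$ onto~$\cC_N$. Moreover, $\dim\cC_N=\sum_i\max\{N-\delta_i,0\}$.
\item[(b)] If $\ell\geq\mu$, there are exactly $q^{k\ell-\delta}$ paths of length~$\ell$ from any state to any state.
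\item[(c)] The outputs of the paths of length~$N$ are exactly the windows $(v_t,\dots,v_{t+N-1})$, where $v\in\cC$ and $t\in\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) follows from the formula $\deg(uG)=\max_i(\deg u^{(i)}+\delta_i)$ for minimal encoders \cite[Main Thm.]{Fo75}.
(b) holds because~$X_\ell$ consists of~$\delta$ of the $k\ell$ input symbols.
By~(b), every path can be extended at both ends to a path from~$0$ to~$0$, so its output is a window by~(a).
The converse is clear from~\eqref{e-ccf}.
\end{proof}

The {\em adjacency matrix\/} $\Lambda$ is indexed by $\F^\delta\times\F^\delta$.
Its entry $\lambda_{X,Y}$ is the sum of $W^{\wt(XC+uD)}$ over all~$u\in\F^k$ with $Y=XA+uB$.
Hence~$\Lambda^m$ enumerates the paths of length~$m$ by initial state, final state, and output weight.
The class of~$\Lambda$ modulo linear changes of the state space is an invariant of~$\cC$, the {\em generalized adjacency matrix\/}~\cite{GL05}.
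We denote by~$\e$ the indicator row vector of the zero state and by~$\one$ the all-one row vector of length~$q^\delta$.

The Krawtchouk numbers are defined by $(1+(q-1)W)^{N-i}(1-W)^i=\sum_jK^N_j(i)W^j$.
We use three standard facts \cite[Ch.~5]{MS77}.
One has $K_0^N(i)=1$, the matrix $(K^N_j(i))_{0\le i,j\le N}$ is invertible, and for a nontrivial additive character~$\theta$ of~$\F$
\begin{equation}\label{e-kraw}
  \sum_{w\in\F^N,\ \wt(w)=j}\theta(\beta(a,w))=K_j^N(\wt(a))\quad\text{for all }a\in\F^N .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Segment Enumerator of a Code}\label{S-Enum}

Fix a finite nonempty set~$S$ of positive integers and commuting indeterminates $x_{m,i}$, where $m\in S$ and $0\le i\le nm$.
If $S=\{1\}$, we write $x_i$ for $x_{1,i}$.

\begin{definition}\label{D-enum}
A {\em segment\/} is an element $w\in(\F^n)^m$ with $m\in S$, and we put $x(w):=x_{m,\wt(w)}$.
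A sequence $(w_1,\dots,w_j)$ of $j\geq0$ segments is a {\em segmented codeword\/} if its concatenation $(v_0,\dots,v_{N-1})$ satisfies $\sum_t v_tz^t\in\cC$.
It is {\em atomic\/} if $j\geq1$ and no $(w_1,\dots,w_i)$ with $0<i<j$ is a segmented codeword.
Let~$\Phi$ be the sum of $x(w_1)\cdots x(w_j)$ over all segmented codewords.
The same sum over the atomic ones is the {\em segment enumerator\/} $\Omega=\Omega^S$.
\end{definition}

Let~$\Lambda_S$ be the sum over $m\in S$ of the matrices obtained from~$\Lambda^m$ by replacing each~$W^i$ with~$x_{m,i}$.
Its entries are linear forms, so $R:=(I-\Lambda_S)^{-1}$ exists as a matrix of power series.

\begin{proposition}\label{P-Phi}
One has $\Phi=(1-\Omega)^{-1}=\e R\,\e^t$.
\end{proposition}
\begin{proof}
Since~$G$ is basic, a polynomial vector~$v$ lies in~$\cC$ if and only if~$zv$ does.
Thus a nonempty segmented codeword is, in a unique way, an atomic one followed by an arbitrary one.
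This gives $\Phi=1+\Omega\Phi$.
The matrix $R=\sum_j\Lambda_S^j$ enumerates paths cut into segments, so $\Phi=\e R\,\e^t$ by Lemma~\ref{L-paths}(a).
\end{proof}

\begin{remark}\label{R-spec}
(a) Let $\ell\in S$. Putting $x_{\ell,i}=LW^i$ and all other variables equal to zero turns~$\Phi$ into
\begin{equation}\label{e-spec}
  \sum_{j\geq0}\we(\cC_{j\ell})L^j .
\end{equation}
For $\ell=1$ the same substitution turns~$\Omega$ into $L+\Ocl$.
Here $\Ocl(W,L)$ is the {\em classical enumerator\/} of the atomic codewords by weight and length \cite[Def.~3.4]{GL05}, and the term~$L$ comes from the zero segment.

(b) By Proposition~\ref{P-Phi}, the generalized adjacency matrix determines~$\Omega^S$.
The converse fails, even if~$\Omega^S$ is known for all~$S$.
Let $G_0,G_0'$ generate monomially inequivalent block codes with the same weight enumerator, and consider the encoders $(G_0,\,zG_0)$ and $(G_0',\,zG_0')$.
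The first has $\lambda_{X,Y}=W^{\wt(XG_0)+\wt(YG_0)}$, and similarly for the second.
These matrices differ by a permutation of the states fixing~$0$, so all segment enumerators agree.
A linear permutation with this property would give a linear isometry between the block codes, contrary to MacWilliams' Equivalence Theorem.
\end{remark}

\begin{exa}\label{E-SM}
The binary codes of~\cite{SM77} are generated by $G=(1,\,z,\,1+z)$ and $G'=(z,\,z,\,1+z)$.
For $S=\{1\}$ one finds
\[
  \Omega=x_0+\frac{x_2^2}{1-x_2},\qquad \Omega'=x_0+\frac{x_1x_3}{1-x_2}.
\]
The two series differ, but they become equal under $x_i=LW^i$.
\end{exa}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A MacWilliams Identity for the Segment Enumerator}\label{S-Duality}

Let~$\HH$ be the automorphism of the ring of power series over~$\Q$ given by the substitution
\[
  \HH(x_{m,i})=q^{-km}\sum_{j=0}^{nm}K^{nm}_j(i)\,x_{m,j}.
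\]
We first record the duality between subcodes and projections in our variables.
For total weights it can be found in \cite[Sec.~II]{Fo10}, and it also follows from the identity of~\cite{GS09}.

\begin{proposition}\label{P-proj}
Put $\Psi:=q^{-\delta}\,\one R\,\one^t$. Then $\widehat\Phi=\HH(\Psi)$.
\end{proposition}
\begin{proof}
Fix $m_1,\dots,m_j\in S$ with sum~$N$.
Let $w_1,\dots,w_j$ be segments of these lengths with concatenation $c=(c_0,\dots,c_{N-1})$, and put $c^*=\sum_sc_sz^{N-1-s}$.
For $v\in\cC$, the coefficient of $z^{t+N-1}$ in $\beta(c^*,v)$ is $\sum_s\beta(c_s,v_{t+s})$.
By Lemma~\ref{L-paths}(c), $c^*\in\widehat\cC$ if and only if~$c$ is orthogonal to the output of every path of length~$N$.
Cut each output into segments $a_1,\dots,a_j$ of lengths $m_1,\dots,m_j$.
By orthogonality of characters and~\eqref{e-kraw}, the segmented codewords of~$\widehat\cC$ with segment lengths $m_j,\dots,m_1$ contribute
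\[
  q^{-\delta-kN}\sum_{\text{paths}}\ \prod_{i=1}^j\sum_{w_i}\theta(\beta(a_i,w_i))\,x(w_i)
  =q^{-\delta}\sum_{\text{paths}}\ \prod_{i=1}^j\HH(x(a_i))
\]
to~$\widehat\Phi$. Summing over all $(m_1,\dots,m_j)$ gives the claim.
\end{proof}

Taking $S=\{N\}$ and comparing linear terms yields the following.

\begin{corollary}\label{C-proj}
For codes with given parameters $(n,k,\delta)$, the polynomials $\one\Lambda^N\one^t$ and $\we(\widehat\cC_N)$ determine each other.
\end{corollary}

The series~$\Psi$ counts paths between arbitrary states, and their outputs are in general not codewords.
The task is therefore to recover~$\Psi$ from~$\Phi$.
For $\ell\in S$ define
\[
  \partial:=\sum_{i=0}^{n\ell}\frac{\partial}{\partial x_{\ell,i}},\qquad
  \partial_0:=\frac{\partial}{\partial x_{\ell,0}} .
\]

\begin{theorem}\label{T-main}
Let $\ell\in S$ with $\ell\geq\mu$. Then $\partial\Omega$ is an invertible power series, and
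\begin{equation}\label{e-main}
  \frac1{1-\widehat\Omega}
  =q^{-k\ell}\,\HH\Big(\frac{\partial\Omega}{1-\Omega}+\frac{\partial^2\Omega}{2\,\partial\Omega}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The entries of $\partial\Lambda_S$ count the paths of length~$\ell$.
Thus $\partial\Lambda_S=q^{k\ell-\delta}\one^t\one$ by Lemma~\ref{L-paths}(b), and
\[
  \partial R=R(\partial\Lambda_S)R=q^{k\ell-\delta}(R\one^t)(\one R).
\]
Put $\alpha=\e R\one^t$ and $\alpha'=\one R\e^t$. Both series have constant term~$1$, and
\[
  \partial\Phi=q^{k\ell-\delta}\alpha\alpha',\qquad
  \partial\alpha=q^{k\ell}\Psi\alpha,\qquad
  \partial\alpha'=q^{k\ell}\Psi\alpha'.
\]
Hence $\partial\Phi$ is invertible and $\partial^2\Phi=2q^{k\ell}\,\Psi\,\partial\Phi$.
Proposition~\ref{P-Phi} gives $\partial\Phi=\Phi^2\partial\Omega$. So $\partial\Omega$ is invertible as well, and
\[
  q^{k\ell}\Psi=\frac{\partial^2\Phi}{2\,\partial\Phi}=\Phi\,\partial\Omega+\frac{\partial^2\Omega}{2\,\partial\Omega}.
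\]
Now apply Proposition~\ref{P-proj}.
\end{proof}

For a block code and $S=\{1\}$, the series~$\Omega$ is a linear form with $\partial\Omega=q^k$.
Then~\eqref{e-main} reads $\widehat\Omega=\HH(\Omega)$, which is the ordinary MacWilliams identity.
In general, both the dimension and the hypothesis on the memory can be read off from~$\Omega$.

\begin{corollary}\label{C-det}
Let $\max S\geq\mu$, and let $\cC'\subseteq\F[z]^n$ be any code with the same enumerator~$\Omega^S$ as~$\cC$.
Then the duals of~$\cC$ and~$\cC'$ have the same enumerator~$\Omega^S$.
If $1\in S$, they also have the same classical enumerator.
\end{corollary}
\begin{proof}
Let $\ell=\max S$. By~\eqref{e-spec}, $\dim\cC'_{j\ell}=\dim\cC_{j\ell}$ for all~$j$.
For large~$j$, Lemma~\ref{L-paths}(a) shows that~$\cC'$ has dimension~$k$ and degree~$\delta$.
For $j=1$ we get $\dim\cC'_\ell=k\ell-\delta$, so no Forney index of~$\cC'$ exceeds~$\ell$.
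Thus~\eqref{e-main} applies to both codes.
\end{proof}

By Proposition~\ref{P-Phi}, $1-\Omega$ is a rational function.
Let~$P$ be its numerator in lowest terms, that is, the denominator of~$\Phi$, normalized by $P(0)=1$.
It divides $\det(I-\Lambda_S)$.
This determinant encodes tail-biting enumerators, for which duality is known~\cite{Fo11}.
The next theorem shows that for long segments the factor~$P$ carries all of~$\Omega$ and is preserved by duality.

\begin{theorem}\label{T-poly}
Let $\ell\in S$ be at least the memory of~$\cC$ and at least the memory of~$\widehat\cC$.
Then~$P$ is irreducible over~$\Q$, and
\[
  1-\Omega=-\frac{P}{\partial_0P},\qquad \widehat P=\HH(P).
\]
\end{theorem}
\begin{proof}
Put $\Delta=\det(I-\Lambda_S)$.
Since $\partial\Lambda_S$ has rank one, $\Delta$ has degree at most one in the direction of~$\partial$.
Jacobi's formula gives $\partial\Delta/\Delta=-\mathrm{tr}(R\,\partial\Lambda_S)=-q^{k\ell}\Psi\neq0$.
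Hence exactly one irreducible factor~$Q$ of~$\Delta$, counted with multiplicity, satisfies $\partial Q\neq0$.
We normalize it by $Q(0)=1$ and obtain $\partial Q/Q=-q^{k\ell}\Psi$.

If $\partial P=0$, then~$P$ would become~$1$ under the substitution leading to~\eqref{e-spec} with $W=1$.
This is impossible, since the resulting series is not a polynomial.
As~$P$ divides~$\Delta$, we conclude that~$Q$ divides~$P$.

The chain rule and $K_0^{n\ell}(i)=1$ give $\partial_0\circ\HH=q^{-k\ell}\,\HH\circ\partial$.
Therefore $\widehat\Phi=-\partial_0\HH(Q)/\HH(Q)$ by Proposition~\ref{P-proj}.
The denominator is irreducible and the numerator is nonzero of smaller degree.
Thus $\widehat P=\HH(Q)$ is irreducible and $\widehat\Phi=-\partial_0\widehat P/\widehat P$.
Exchanging the two codes, we see that~$P$ is irreducible and $\Phi=-\partial_0P/P$.
In particular, $P=Q$.
\end{proof}

\begin{exa}
In Example~\ref{E-SM} we have $P=(1-x_0)(1-x_2)-x_2^2$ and $P'=(1-x_0)(1-x_2)-x_1x_3$. The substitution is
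\begin{align*}
  2\HH(x_0)&=x_0+3x_1+3x_2+x_3, & 2\HH(x_1)&=x_0+x_1-x_2-x_3,\\
  2\HH(x_2)&=x_0-x_1-x_2+x_3,   & 2\HH(x_3)&=x_0-3x_1+3x_2-x_3 .
\end{align*}
Theorem~\ref{T-poly} yields
\[
  \widehat\Omega=x_0+x_3+\frac{(x_1+x_2)^2}{1-x_1-x_2},\qquad
  \widehat\Omega'=x_0+x_2+\frac{4x_1x_2}{1-x_1-x_3}.
\]
This agrees with a direct count for the dual encoders
$\left(\begin{smallmatrix}z&1&0\\1&1&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1+z&0&z\\1&1&0\end{smallmatrix}\right)$.
\end{exa}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Segments Shorter than the Memory}\label{S-Short}

In this section we show that for $S=\{\ell\}$ the condition $\ell\geq\mu$ cannot be weakened.
We need codes with prescribed branch weights.
They come from the classical inversion between weights and column multiplicities, as used for instance in~\cite{BGG78}.
Call a function on branches {\em homogeneous\/} if it is invariant under multiplication by~$\F^*$.

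\begin{lemma}\label{L-real}
Let $\delta_1,\dots,\delta_k\geq0$ have sum~$\delta$, and let $\sigma:=\delta+k\geq2$ and $M\geq1$.
Let~$\PP$ be the set of vectors in~$\F^\sigma$ whose first nonzero entry is~$1$.
For every homogeneous $f:\F^\sigma\setminus\{0\}\to\{0,\dots,M\}$ there is a basic minimal encoder with Forney indices $\delta_1,\dots,\delta_k$ in which each branch $b\neq0$ has output weight $q^{\sigma-1}(q^\sigma M+f(b))$.
Its length is $\sum_{b\in\PP}(q^\sigma M+f(b))\le2q^{2\sigma}M$.
\end{lemma}
\begin{proof}
With $c=(c_{i,\nu})\in\PP$ associate the column $\big(\sum_{\nu=0}^{\delta_i}c_{i,\nu}z^\nu\big)_{i=1}^k$.
Its output on the branch~$b$ is $\beta(b,c)$.
Let~$G$ contain this column
\[
  n_c=q^\sigma M+\sum_{a\in\PP}f(a)-q\sum_{a\in\PP,\ \beta(a,c)=0}f(a)
\]
times.
The last sum has fewer than $q^{\sigma-1}$ terms, so $n_c>0$.
In particular, $G$ contains the submatrices~$I_k$ and $\mathrm{diag}(z^{\delta_1},\dots,z^{\delta_k})$ up to the order of the columns.
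Hence it is basic and minimal with the required indices.

Let $b\in\PP$. There are $q^{\sigma-1}$ vectors $c\in\PP$ with $\beta(b,c)\neq0$.
For each $a\in\PP\setminus\{b\}$, exactly $q^{\sigma-2}$ of them are orthogonal to~$a$.
Summing~$n_c$ over these~$c$ gives $q^{\sigma-1}(q^\sigma M+f(b))$.
Summing the result over $b\in\PP$ counts every column $q^{\sigma-1}$ times, which gives the length.
\end{proof}

The following construction uses a pattern that cannot overlap itself, like the markers of symbolic dynamics.

\begin{theorem}\label{T-short}
Let $\delta_1\geq\dots\geq\delta_k\geq0$ with $\mu=\delta_1\geq2$.
Over every finite field there are two codes $\cC,\cC'$ of the same length and with these Forney indices such that
\begin{enumerate}
\item[(a)] $\cC$ and~$\cC'$ have the same enumerator $\Omega^{\{\ell\}}$ for every $\ell<\mu$;
\item[(b)] $\we(\widehat\cC_N)\neq\we(\widehat{\cC'}_N)$ for every $N\geq\mu$.
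\end{enumerate}
\end{theorem}
\begin{proof}
For an input sequence let $\eta_t=1$ if $u^{(1)}_{t-\mu+1},\dots,u^{(1)}_{t-1}$ are all nonzero and $u^{(1)}_t=0$, and let $\eta_t=0$ otherwise.
Let~$\zeta_t$ be the indicator of $b_t=0$.
Both~$\eta_t$ and~$\eta_{t-1}$ are homogeneous functions of~$b_t$.
They vanish for $b_t=0$ and take the value~$1$ equally often.
So Lemma~\ref{L-real} provides two encoders of the same length whose output weights at time~$t$ are
\[
  a(1-\zeta_t)+c\,\eta_t\quad\text{and}\quad a(1-\zeta_t)+c\,\eta_{t-1},
  \qquad\text{where } a=q^{2\sigma-1},\ c=q^{\sigma-1}.
\]
Call~$\tau$ a mark if $\eta_\tau=1$.
Two marks differ by at least~$\mu$, because $u^{(1)}_\tau=0$ at a mark~$\tau$.
Furthermore,
\begin{equation}\label{e-near}
  b_t\neq0\quad\text{whenever $\tau$ is a mark and }|t-\tau|\le\mu-1,
\end{equation}
since~$b_t$ then contains one of the symbols $u^{(1)}_{\tau-\mu+1},\dots,u^{(1)}_{\tau-1}$.

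(a) Let $\ell<\mu$. Fix a message with $b_t=0$ for all $t\notin[0,j\ell)$, and cut $[0,j\ell)$ into~$j$ intervals of length~$\ell$.
Assign to each interval~$a$ times the number of its nonzero branches.
The segment weights in~$\cC$ arise by adding~$c$ for each mark~$\tau$ to the interval containing~$\tau$.
Those in~$\cC'$ arise by adding it to the interval containing $\tau+1$.
By~\eqref{e-near} these intervals exist and have been assigned the value~$a\ell$.
In either code different marks affect different intervals.
Hence in both codes the same number of values~$a\ell$ is raised to $a\ell+c$, and the two multisets of segment weights coincide.
Thus $\Phi=\Phi'$.

(b) Let the inputs $u_t$, $t\in\Z$, be independent and uniformly distributed.
Let $V$ and~$V'$ be the total output weights at the times $1,\dots,N$.
Then $\EE\,W^V=q^{-\delta-kN}\one\Lambda^N\one^t$, and likewise for~$V'$.
By Corollary~\ref{C-proj} it suffices to show that $\EE\,V^2\neq\EE\,V'^2$.
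The sums $\sum_{t=1}^N\eta_t$ and $\sum_{t=1}^N\eta_{t-1}$ have the same distribution, so
\[
  \EE\,V^2-\EE\,V'^2=2ac\sum_{t=1}^N\EE\big[(\eta_0-\eta_N)\zeta_t\big].
\]
Put $\pi=\EE\,\eta_0\cdot\EE\,\zeta_0>0$.
For $|d|\le\mu-1$ we have $\EE[\eta_0\zeta_d]=0$ by~\eqref{e-near}.
For $d\le-\mu$ and for $d>\mu$ the two variables are independent, so the value is~$\pi$.
For $d=\mu$ they share only the condition $u_0^{(1)}=0$, so the value is~$q\pi$.
For $N\geq\mu$ it follows that
\[
  \EE\,V^2-\EE\,V'^2=2ac\big((q+N-\mu)\pi-(N-\mu)\pi\big)=2acq\pi\neq0. \qedhere
\]
\end{proof}

Choosing~$N$ divisible by~$\ell$ and using~\eqref{e-spec} and Theorem~\ref{T-main}, we obtain the exact threshold.

\begin{corollary}\label{C-iff}
Fix~$\F$, a list of Forney indices, and $\ell\geq1$.
The enumerator $\Omega^{\{\ell\}}$ of a code determines that of its dual, for every length~$n$ and all codes with these indices, if and only if no index exceeds~$\ell$.
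\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Unit Memory Codes}\label{S-Unit}

In this last section the codes have memory one and $S=\{1\}$.
Theorem~\ref{T-main} then uses $n+1$ variables.
We show that a fixed number of variables with polynomially bounded exponents is not enough.

\begin{definition}
A {\em statistic\/} is a map $s=(s_1,\dots,s_d):\{0,\dots,n\}\to\N_0^d$ with $s_1(i)=i$.
It has {\em size at most\/}~$E$ if there are positive integers $e_1,\dots,e_d$ with $\sum_je_j\le E$ and $s_j(i)\le n^{e_j}$ for all $i,j$.
We write $\Omega_s$ for the image of~$\Omega$ under $x_i=L\mathbf W^{s(i)}$, where $\mathbf W^{s(i)}:=\prod_jW_j^{s_j(i)}$.
\end{definition}

Thus~$\Omega_s$ counts the atomic codewords by their length and by $\sum_ts(\wt(v_t))$.
For large~$n$ the monomials $L\mathbf W^{s(i)}$ satisfy binomial relations of degree $E+2$.
We will eliminate between two such relations and build the result into a pair of adjacency matrices.

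Fix $h\geq3$ and indeterminates $T,Y_1,\dots,Y_{4h}$. Define
\[
  \Pi_1=\prod_{i=1}^h(T+Y_i)-\prod_{i=h+1}^{2h}(T+Y_i),\qquad
  \Pi_2=\prod_{i=2h+1}^{3h}(T+Y_i)-\prod_{i=3h+1}^{4h}(T+Y_i).
\]
Both have degree $h-1$ in~$T$.
Form the $(2h-4)\times(2h-3)$ matrix whose rows list the coefficients of $T^{2h-4},\dots,T,1$ in $T^i\Pi_1$ and $T^i\Pi_2$ for $0\le i\le h-3$.
Let $g\in\Z[Y]$ be the maximal minor without the last column, and let $-g_1$ be the maximal minor without the second to last column.
Then $gT-g_1$ is the first subresultant of~$\Pi_1$ and~$\Pi_2$.
The coefficient of~$T^j$ in $T^i\Pi_\nu$ is homogeneous of degree $h+i-j$.
Hence~$g$ and~$g_1$ are homogeneous of degrees $r:=h(h-2)$ and $r+1$.

\begin{lemma}\label{L-sub}\
\begin{enumerate}
\item[(a)] $gT-g_1$ lies in the ideal generated by $\Pi_1$ and~$\Pi_2$.
\item[(b)] Let $\{a_1,\dots,a_h\}$ and $\{a_{h+1},\dots,a_{2h}\}$ be distinct $h$-subsets of $\{0,\dots,M\}$ with equal sums.
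Let $\{a_{2h+1},\dots,a_{3h}\}$ and $\{a_{3h+1},\dots,a_{4h}\}$ be distinct $h$-subsets of $\{3hM,\dots,3hM+M\}$ with equal sums.
Then $g(t^{a_1}-y,\dots,t^{a_{4h}}-y)\neq0$ in $\Q[t]$ for every $y\in\Q[t]$.
\item[(c)] Each of $g_1$ and $gg_1$ can be written as $\mathbf a(I-N)^{-1}\mathbf b^t$, where the vectors $\mathbf a,\mathbf b$ and the square matrix~$N$ have size at most $h^{c_1}$ and their entries are integral linear forms in~$Y$. Here $c_1\in\N$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace the last two columns of the matrix by the single column of the polynomials $T^i\Pi_\nu$.
The determinant lies in the ideal, and column operations show that it equals $gT-g_1$.

(b) Substitute $Y_i=t^{a_i}-y$ and work over $\Q(t)$.
The coefficients of
\[
  \Pi_1(y+T)=\prod_{i=1}^h(T+t^{a_i})-\prod_{i=1}^h(T+t^{a_{h+i}})
\]
are polynomials in~$t$ of degree at most~$hM$, and the constant coefficient is zero.
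The coefficient of $T^{h-1}$ is $\sum_i(t^{a_i}-t^{a_{h+i}})$, and that of~$T$ is a power of~$t$ times $\sum_i(t^{-a_i}-t^{-a_{h+i}})$.
Both are nonzero because the subsets are distinct.
Extend the valuation $-\deg$ to an algebraic closure of~$\Q(t)$.
At a nonzero root~$\tau$, two nonzero terms of the polynomial have the same degree, whence $|\deg\tau|\le hM$.
The same argument applies to $t^{-3h^2M}\Pi_2(y+t^{3hM}T)$.
So the nonzero roots of $\Pi_2(y+T)$ have degree at least $2hM$.
We conclude that $\Pi_1$ and~$\Pi_2$ still have degree $h-1$ and that their greatest common divisor is $T-y$.

Suppose that~$g$ vanishes.
Then $U_1\Pi_1+U_2\Pi_2$ is constant for some $(U_1,U_2)\neq(0,0)$ of degrees at most $h-3$.
Evaluation at $T=y$ shows that the constant is zero.
Hence $\Pi_1/(T-y)$, which has degree $h-2$, divides~$U_2$.
This forces $U_2=0$ and $U_1=0$, a contradiction.

(c) A branching program is a finite acyclic digraph with a source and a sink whose edges are labeled by indeterminates or integers.
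It computes the sum, over all paths from source to sink, of the products of the labels.
By~\cite{MV97}, the generic $m\times m$ determinant is computed by a branching program of size polynomial in~$m$.
The elementary symmetric polynomials in~$h$ variables are computed by grid graphs of size $O(h^2)$.
Sums and products are obtained by parallel and series connection, and substitutions by replacing edges with programs.
Hence $g_1$ and $gg_1$ have programs of size polynomial in~$h$.

Write the matrix of edge labels of such a program as $N_0+N_1$, with $N_0$ constant and~$N_1$ linear.
Since $N_0$ is nilpotent, $J=(I-N_0)^{-1}$ is integral. Put $N=JN_1$.
The computed polynomial is the (source, sink) entry of $\sum_{j\geq0}N^jJ$.
It has no terms of degree less than~$2$, so it is also that entry of $N(I-N)^{-1}NJ$.
\end{proof}

Now let $\xi_0,\dots,\xi_{4h}$ be indeterminates.
Fix a linear form $\bar\xi=\sum_{i=1}^{4h}p_i\xi_i$ with positive coefficients $p_i\in\Z[1/q]$ of sum~$1$.
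From here on $Y_i:=\xi_i-\bar\xi$, so that $g$ and~$g_1$ become polynomials in the~$\xi_i$.

For an encoder with~$\delta$ Forney indices equal to one and~$\kappa$ equal to zero, the branches are the triples $(X,X',v)\in\F^\delta\times\F^\delta\times\F^\kappa$, where~$X'$ is the next state.
A {\em coloring\/} is a homogeneous map~$\gamma$ from the branches to $\{0,\dots,4h\}$ that vanishes exactly at the zero branch.
With it we associate
\[
  \Gamma=\Big(q^{-\kappa}\sum_{v\in\F^\kappa}\xi_{\gamma(X,X',v)}\Big)_{X,X'},\qquad
  \varphi=\e(I-\Gamma)^{-1}\e^t,\qquad \psi=\one(I-\Gamma)^{-1}\one^t .
\]

\begin{lemma}\label{L-gadget}
Let $q^{\delta-1}\geq4h^{c_1}$.
Then there are $\kappa\in\N$, two colorings $\gamma,\gamma'$, and a unit $\upsilon\in\Q[[\xi]]$ such that
\[
  \varphi\equiv\varphi'\quad\text{and}\quad\psi-\psi'\equiv\upsilon\,\bar\xi g^2
  \qquad\text{modulo } g\bar\xi-g_1 .
\]
\end{lemma}
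\begin{proof}
1) Put $w=2h^{c_1}$, $\rho=2(q-1)$, $\varepsilon=\rho q^{-m}$ and $\eta=\varepsilon^{r+1}$, where the integer~$m$ will be large.
We carry out the same construction for the two pairs
\[
  (F_1,F_2)=(2\eta g_1+\eta^2gg_1,\ 0)\qquad\text{and}\qquad(F_1',F_2')=(\eta g_1,\ \eta g_1).
\]
Homogeneity gives $\eta g_1=g_1(\varepsilon Y)$ and $\eta^2gg_1=\varepsilon\,(gg_1)(\varepsilon Y)$.
Taking block sums of the representations in Lemma~\ref{L-sub}(c), we can write
\[
  \begin{pmatrix}0&F_1\\F_2&0\end{pmatrix}=\mathbf A(I_w-\mathbf N)^{-1}\mathbf B .
\]
The entries of $\mathbf A,\mathbf N,\mathbf B$ are linear forms in~$Y$ whose coefficients are fixed integer multiples of~$\varepsilon$ or~$\varepsilon^2$.

2) The space $\F^\delta$ has at least $q^{\delta-1}\geq2w$ one-dimensional subspaces.
Choose $2w$ of them and group them into pairs.
Let~$U$ be the matrix whose rows are~$\e$, $\one-\e$, and the~$w$ differences of the indicator vectors of paired subspaces.
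Then $UU^t=\Sigma:=\mathrm{diag}(1,\,q^\delta-1,\,\rho I_w)$.
Define
\[
  \Gamma:=U^tZU,\qquad
  Z:=\begin{pmatrix}Z_0&\mathbf A\\ \rho^{-1}\mathbf B&\rho^{-1}\mathbf N\end{pmatrix},\qquad
  Z_0:=\begin{pmatrix}\xi_*&\bar\xi\\ \bar\xi&\bar\xi\end{pmatrix},
\]
where $\xi_*=q^{-\kappa}(\xi_0+(q^\kappa-1)\xi_1)$.
We show that~$\Gamma$ comes from a coloring if $m$ and~$\kappa$ are suitable.

One has $\Gamma_{0,0}=\xi_*$.
Every other entry is~$\bar\xi$ plus a linear form in~$Y$ whose coefficients lie in $\Z[1/q]$, do not depend on~$\kappa$, and tend to zero as~$m$ grows.
Fix~$m$ so large that, for both pairs, all these entries have positive coefficients in $\xi_1,\dots,\xi_{4h}$.
In each entry the coefficients add up to~$1$.
Next choose~$\kappa$ so that they all become integers after multiplication by~$q^\kappa$.
For one pair $(X,X')\neq(0,0)$ from each $\F^*$-orbit, color the $q^\kappa$ branches $(X,X',v)$ with these multiplicities, and extend the coloring homogeneously.
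This gives the right entries because $\Gamma_{\alpha X,\alpha X'}=\Gamma_{X,X'}$ for $\alpha\in\F^*$.
Finally, put $\gamma(0,0,v)=1$ for $v\neq0$.

3) We have $U(I-\Gamma)^{-1}U^t=\sum_j\Sigma(Z\Sigma)^j=(\Sigma^{-1}-Z)^{-1}$.
Put $\omega=(q^\delta-1)^{-1}$.
By the Schur complement formula, the upper left $2\times2$ block of this matrix is the inverse of
\[
  \begin{pmatrix}1&0\\0&\omega\end{pmatrix}-Z_0-\mathbf A(I_w-\mathbf N)^{-1}\mathbf B
  =\begin{pmatrix}1-\xi_*&-\bar\xi-F_1\\-\bar\xi-F_2&\omega-\bar\xi\end{pmatrix}.
\]
The determinant $\Theta=(1-\xi_*)(\omega-\bar\xi)-(\bar\xi+F_1)(\bar\xi+F_2)$ is a unit.
Since $\one$ is the sum of the first two rows of~$U$, we obtain
\[
  \varphi=\frac{\omega-\bar\xi}{\Theta},\qquad
  \psi=\frac{1+\omega-\xi_*+\bar\xi+F_1+F_2}{\Theta}.
\]
Modulo $g\bar\xi-g_1$, the product $(\bar\xi+F_1)(\bar\xi+F_2)$ equals $\bar\xi^2(1+\eta g)^2$ for both pairs.
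Hence $\Theta\equiv\Theta'$ and $\varphi\equiv\varphi'$.
Moreover, $F_1+F_2-F_1'-F_2'=\eta^2gg_1\equiv\eta^2\bar\xi g^2$.
This proves the lemma with $\upsilon=\eta^2/\Theta$.
\end{proof}

It remains to turn the colors into weights.

\begin{theorem}\label{T-stat}
There is an absolute constant~$c_0$ with the following property.
Let $E\geq1$ be an integer and $q^{\delta-1}\geq(E+2)^{c_0}$.
Then there is a dimension~$k$ such that, for all sufficiently large~$n$ and every statistic~$s$ of size at most~$E$, there exist two $(n,k,\delta)$ codes of memory one over~$\F_q$ with the same series~$\Omega_s$ whose duals have different classical enumerators.
\end{theorem}
\begin{proof}
Put $h=E+2$ and $c_0=c_1+2$.
Take $\kappa,\gamma,\gamma'$ from Lemma~\ref{L-gadget}, and put
\[
  k=\delta+\kappa,\qquad \sigma=\delta+k,\qquad
  M=\Big\lfloor\frac n{8hq^{2\sigma}}\Big\rfloor,\qquad
  \iota(a)=q^{\sigma-1}(4hMq^\sigma+a).
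\]
Then $\iota(a)\le n$ for $0\le a\le4hM$.
A sum of~$h$ values of~$s$ can take at most $((h+1)n)^E$ different values.
On the other hand, $\binom{M+1}h$ grows like a positive multiple of $n^{E+2}$.
So for large~$n$, each of the ranges $\{0,\dots,M\}$ and $\{3hM,\dots,3hM+M\}$ contains two distinct $h$-subsets on which $s\circ\iota$ has the same sum.
Since $s_1(i)=i$, these subsets also have equal sums.
List their elements as $a_1,\dots,a_{4h}$ as in Lemma~\ref{L-sub}(b).

Apply Lemma~\ref{L-real}, with $4hM$ in place of~$M$, to the functions $b\mapsto a_{\gamma(b)}$ and $b\mapsto a_{\gamma'(b)}$.
The resulting encoders have length at most~$n$, and we append zero columns to reach length~$n$.
In both codes a branch of color $i\geq1$ has output weight $\iota(a_i)$.
Hence the matrices~$\Lambda_S$ of the two codes at $x_i=L\mathbf W^{s(i)}$ are the matrices $\Gamma$ and~$\Gamma'$ at
\[
  \xi_0=q^\kappa L\mathbf W^{s(0)},\qquad \xi_i=q^\kappa L\mathbf W^{s(\iota(a_i))}\quad(1\le i\le4h).
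\]
Under this substitution $\Pi_1(\bar\xi)=\xi_1\cdots\xi_h-\xi_{h+1}\cdots\xi_{2h}$ vanishes, and so does $\Pi_2(\bar\xi)$.
By Lemma~\ref{L-sub}(a), $g\bar\xi-g_1$ vanishes as well.
Now Lemma~\ref{L-gadget} and Proposition~\ref{P-Phi} show that the two codes have the same series~$\Omega_s$.

Specialize further to $W_1=W$ and $W_2=\dots=W_d=1$.
Then $\xi_1,\dots,\xi_{4h}$ are a common nonzero multiple of $t^{a_1},\dots,t^{a_{4h}}$, where $t=W^{q^{\sigma-1}}$.
By homogeneity and Lemma~\ref{L-sub}(b), $g$ does not vanish, and neither does~$\bar\xi$.
So $\psi\neq\psi'$ by Lemma~\ref{L-gadget}.
This means that $\one\Lambda^N\one^t\neq\one\Lambda'^N\one^t$ for some~$N$.
By Corollary~\ref{C-proj} and Remark~\ref{R-spec}(a), the duals have different classical enumerators.
\end{proof}

For power sums, an exponential dependence on~$\delta$ is both necessary and sufficient.

\begin{corollary}\label{C-power}
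For $\delta\geq1$ let $p(q,\delta)$ be the least $p\geq1$ with the following property.
For all $n,k$ and all $(n,k,\delta)$ codes of memory one over~$\F_q$, the series~$\Omega_s$ with $s(i)=(i,i^2,\dots,i^p)$ determines the classical enumerator of the dual.
Then
\[
  q^{(\delta-1)/(2c_0)}-1\le p(q,\delta)\le2q^\delta .
\]
\end{corollary}
\begin{proof}
The statistic has size at most $E=p(p+1)/2$, and $E+2\le(p+1)^2$.
So Theorem~\ref{T-stat} gives the lower bound.

Let $p=2q^\delta$, and suppose that two such codes have the same series~$\Omega_s$.
A multiset of $N\le p$ integers is determined by~$N$ and its first~$p$ power sums.
Hence the polynomials $\e\Lambda_S^N\e^t$ of the two codes agree for $N\le2q^\delta$.
By the Cayley--Hamilton theorem their differences satisfy a monic linear recurrence of order $2q^\delta$, so they agree for all~$N$.
Thus $\Omega=\Omega'$, and Corollary~\ref{C-det} applies.
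\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusion}
We have proved a MacWilliams identity between two commutative power series that count atomic segmented codewords.
It holds as soon as one of the admitted segment lengths reaches the memory of the code.
For segments of equal length this threshold is exact.
For memory one, no fixed number of polynomially bounded additive integer statistics can replace the multiset of coefficient weights.
We do not know whether several segment lengths, all smaller than the memory, can suffice, and we have not determined the exponent of growth in Corollary~\ref{C-power}.

\begin{thebibliography}{99}
\bibitem{Ab92} K.~A.~S. Abdel-Ghaffar. On unit constraint-length convolutional codes. {\em IEEE Trans. Inform. Theory}, 38:200--206, 1992.
\bibitem{BHJK12} I.~E. Bocharova, F.~Hug, R.~Johannesson, and B.~D. Kudryashov. Dual convolutional codes and the MacWilliams identities. {\em Probl. Inf. Transm.}, 48:21--30, 2012.
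\bibitem{BGG78} K.~Bogart, D.~Goldberg, and J.~Gordon. An elementary proof of the MacWilliams theorem on equivalence of codes. {\em Inform. and Control}, 37:19--22, 1978.
\bibitem{Fo75} G.~D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. {\em SIAM J. Control}, 13:493--520, 1975.
\bibitem{Fo10} G.~D. Forney, Jr. MacWilliams identities for terminated convolutional codes. arXiv:1001.0723, 2010.
\bibitem{Fo11} G.~D. Forney, Jr. Codes on graphs: Duality and MacWilliams identities. {\em IEEE Trans. Inform. Theory}, 57:1382--1397, 2011. arXiv:0911.5508.
\bibitem{GL05} H.~Gluesing-Luerssen. On the weight distribution of convolutional codes. {\em Linear Algebra Appl.}, 408:298--326, 2005. arXiv:cs/0501016.
\bibitem{GS08} H.~Gluesing-Luerssen and G.~Schneider. On the MacWilliams identity for convolutional codes. {\em IEEE Trans. Inform. Theory}, 54:1536--1550, 2008. Numbering as in arXiv:cs/0603013.
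\bibitem{GS09} H.~Gluesing-Luerssen and G.~Schneider. A MacWilliams identity for convolutional codes: The general case. {\em IEEE Trans. Inform. Theory}, 55:2920--2930, 2009. arXiv:0805.3484.
\bibitem{GJ79} I.~P. Goulden and D.~M. Jackson. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. {\em J. London Math. Soc. (2)}, 20:567--576, 1979.
\bibitem{LHL16} C.-Y. Lai, M.-H. Hsieh, and H.-F. Lu. On the MacWilliams identity for classical and quantum convolutional codes. {\em IEEE Trans. Commun.}, 64, 2016. arXiv:1404.5012.
\bibitem{MS77} F.~J. MacWilliams and N.~J.~A. Sloane. {\em The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{MV97} M.~Mahajan and V.~Vinay. Determinant: Combinatorics, algorithms, and complexity. {\em Chicago J. Theoret. Comput. Sci.}, 1997, Article~5.
\bibitem{PY21} J.~Pitman and Z.~You. Stationary 1-dependent counting processes: From runs to bivariate generating functions. arXiv:2105.08255, 2021.
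\bibitem{SM77} J.~B. Shearer and R.~J. McEliece. There is no MacWilliams identity for convolutional codes. {\em IEEE Trans. Inform. Theory}, 23:775--776, 1977.
\bibitem{Vi71} A.~J. Viterbi. Convolutional codes and their performance in communication systems. {\em IEEE Trans. Commun. Technol.}, 19:751--772, 1971.
\end{thebibliography}
\end{document}
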